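# A short convergence proof for the shrinkage-thresholding projection method for LCPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of Shang and Nie for their shrinkage-thresholding projection (STP) algorithm for linear complementarity problems (LCPs). Thresholding moves each coordinate by at most half the regularization parameter, and the line search makes the next move shorter than the thresholding move. Since the parameters are summable, every infinite run of the algorithm has finite length and converges. If the step sizes do not tend to zero, the limit solves the LCP. This yields all the assertions of the original theorem and closes a gap in its boundedness argument. An example shows that the step size condition cannot be omitted from the claim that the limit is a solution.

**MSC:** 90C33; 90C26; 65K05

**Keywords:** linear complementarity problems; shrinkage-thresholding operator; continuation; finite length; convergence

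## 1 Introduction

Let $M\in R^{n\times n}$, $q\in R^n$, and $F(x)=Mx+q$. The linear complementarity problem $\mathrm{LCP}(q,M)$ asks for a point of

$$\mathrm{SOL}(q,M)=\{x\in R^n: x\ge 0,\ F(x)\ge 0,\ x^TF(x)=0\};$$

see [1] for background. We write $\|\cdot\|$ for the Euclidean norm, $[\cdot]_+$ for the componentwise positive part, and $e$ for the vector of ones. Since $x-[x-\alpha F(x)]_+=\min\{x,\alpha F(x)\}$ componentwise, for each $\alpha>0$ we have the classical equivalence

$$x\in \mathrm{SOL}(q,M)\quad\Leftrightarrow\quad x=[x-\alpha F(x)]_+. \tag{1}$$

To look for solutions with few nonzero entries, Shang and Nie [2] considered the problem

$$\min\ \|x\|_1\quad\text{s.t.}\quad x\in\mathrm{SOL}(q,M) \tag{2}$$

and its regularized form, with parameter $\lambda>0$,

$$\min\ f_\lambda(x,z):=\|x-z\|^2+\lambda\|x\|_1\quad\text{s.t.}\quad z=[x-F(x)]_+. \tag{3}$$

Their STP algorithm alternates thresholding and projection while decreasing $\lambda$. Their main result [2, Theorem 3.1] states that the objective values decrease to a limit and that the iterates are bounded. It further states that, if the step sizes are bounded away from zero, then successive differences of the iterates tend to zero and all accumulation points solve the LCP.

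Related methods use half thresholding [3], extragradient steps for co-coercive problems [4], or Newton hard thresholding [5]. For STP itself, we know of no earlier proof other than the one in [2]. That proof establishes a quantitative decrease of the objective, sums it to control the squared increments, and extracts accumulation points by appeal to a level set. The level set in question is in fact unbounded (Remark 3.1).

We replace this argument by one estimate, inequality (7) below, which shows directly that the iterates converge. Boundedness and asymptotic regularity then need neither separate proofs nor an assumption on the step sizes.

The idea that continuation can force iterates to form a Cauchy sequence is known. The closest instance we know is the analysis of plug-and-play ADMM with bounded denoisers and bounded gradients by Chan, Wang, and Elgendy [6], completed by Gavaskar and Chaudhury [7]. Our observation is that the STP line search already supplies the required bound on the moves, whatever $M$ and $q$ are. The monotonicity of the objective values is obtained by the same comparison as in [2]. No result from these papers is assumed in our proofs.

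Section 2 recalls the relation between (2) and (3). Section 3 states the algorithm and proves the main theorem. Section 4 gives two examples concerning the step size condition.

## 2 The $l_1$ regularized model

For completeness we include the approximation result [2, Theorem 2.1]. Its proof is the standard penalty argument, as in [2], and the later sections do not depend on it.

**Proposition 2.1** *For every $\lambda>0$, problem (3) has a nonempty bounded solution set. Suppose that $\mathrm{SOL}(q,M)\ne\emptyset$, that $0<\lambda_k\to0$, and that $(x_{\lambda_k},z_{\lambda_k})$ solves (3) with $\lambda=\lambda_k$. Then $\{x_{\lambda_k}\}$ is bounded and all its accumulation points solve (2).*

*Proof* Put $r(x)=\|x-[x-F(x)]_+\|^2$. In (3), $z$ is a continuous function of $x$. Eliminating it leaves the continuous coercive objective $r(x)+\lambda\|x\|_1$, which gives the first claim. For each $y\in\mathrm{SOL}(q,M)$ we have $r(y)=0$, so

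$$r(x_{\lambda_k})+\lambda_k\|x_{\lambda_k}\|_1\le\lambda_k\|y\|_1.$$

Thus $\|x_{\lambda_k}\|_1\le\|y\|_1$ and $r(x_{\lambda_k})\to0$. By (1), every accumulation point solves the LCP, and its $l_1$ norm is at most that of any solution $y$. □

## 3 Thresholding, algorithm, and convergence

For $z\in R^n_+$, the shrinkage-thresholding operator is

$$S_\lambda(z)=\left[z-\tfrac{\lambda}{2}e\right]_+. \tag{4}$$

For $x\in R^n_+$, the value $f_\lambda(x,z)$ differs from $\|x-(z-\frac\lambda2e)\|^2$ by a term independent of $x$. Since $S_\lambda(z)$ is the point of $R^n_+$ nearest to $z-\frac\lambda2e$,

$$f_\lambda(S_\lambda(z),z)\le f_\lambda(x,z)\qquad\text{for all }x,z\in R^n_+. \tag{5}$$

The algorithm of [2] is as follows.

**STP Algorithm**

**Step 0:** Take $x^0,z^0\in R^n_+$, numbers $\lambda_0,\beta>0$ and $\tau,\gamma\in(0,1)$, and an integer $K\ge1$. Put $k=0$.

**Step 1:** Put $x^{k+1}=S_{\lambda_k}(z^k)$.

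**Step 2:** Put $z^{k+1}=[x^{k+1}-\alpha_{k+1}F(x^{k+1})]_+$, where $\alpha_{k+1}$ is the first of $\beta,\beta\gamma,\beta\gamma^2,\ldots$ for which

$$\|x^{k+1}-z^{k+1}\|^2+\alpha_{k+1}\left(\|x^{k+1}-x^k\|^2+\|x^k-z^k\|^2\right)<\|x^{k+1}-z^k\|^2. \tag{6}$$

**Step 3:** Put $\lambda_{k+1}=\tau\lambda_k$ if $K$ divides $k$, and $\lambda_{k+1}=\lambda_k$ otherwise.

**Step 4:** Stop if $x^{k+1}=z^{k+1}$. Otherwise increase $k$ by one and go to Step 1.

All iterates lie in $R^n_+$. If the algorithm stops at Step 4, its output solves the LCP by (1). The convergence theorem, here as in [2], concerns infinite runs. The next lemma records when Step 2 can be carried out and is not needed for that theorem.

**Lemma 3.1** *A step size satisfying (6) exists if and only if $z^k\ne0$.*

*Proof* By (4), the right side of (6) is positive exactly when $z^k\neq0$. The left side is nonnegative, and it tends to zero with the trial step size because $x^{k+1}\ge0$. □

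The exception $z^k=0$ is not noted in [2, Lemma 3.2]. We now prove the main theorem.

**Theorem 3.1** *Let $\{(x^k,z^k)\}$ be an infinite sequence generated by the STP algorithm. Then:*

(i) *$\{f_{\lambda_k}(x^k,z^k)\}$ is strictly decreasing and converges to $0$.*

(ii) *$\{x^k\}$ and $\{z^k\}$ converge to a common limit $x^*$. In particular, both are bounded, and*

$$\lim_{k\to\infty}\|x^{k+1}-x^k\|=\lim_{k\to\infty}\|z^{k+1}-z^k\|=0.$$

*If $\inf_k\alpha_k>0$, or more generally if $\limsup_k\alpha_k>0$, then $x^*\in\mathrm{SOL}(q,M)$.*

*Proof* By (4), thresholding changes each coordinate of $z^k\ge0$ by at most $\lambda_k/2$. Together with (6), this gives

$$\|z^{k+1}-x^{k+1}\|<\|x^{k+1}-z^k\|\le\tfrac{\sqrt n}{2}\,\lambda_k. \tag{7}$$

Since $\lambda_{k+K}=\tau\lambda_k$, we have $\sum_k\lambda_k<\infty$. So the distances between consecutive terms of $z^0,x^1,z^1,x^2,z^2,\ldots$ have a finite sum, and this sequence converges to some $x^*$.

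Suppose that $\bar\alpha:=\limsup_k\alpha_k$, which is at most $\beta$, is positive. Letting $k\to\infty$ in $z^k=[x^k-\alpha_kF(x^k)]_+$ along a subsequence with $\alpha_k\to\bar\alpha$ gives $x^*=[x^*-\bar\alpha F(x^*)]_+$. By (1), this completes (ii).

For (i), we use (7) and $\lambda_{k+1}\le\lambda_k$, and then (5), to get

$$f_{\lambda_{k+1}}(x^{k+1},z^{k+1})<f_{\lambda_k}(x^{k+1},z^k)\le f_{\lambda_k}(x^k,z^k).$$

The limit is $0$ because $x^k\to x^*$, $z^k\to x^*$, and $\lambda_k\to0$. □

**Remark 3.1** In [2], boundedness of the iterates is deduced from the claim that

$$\{(x,z,\lambda)\in R^n\times R^n_+\times R_+: f_\lambda(x,z)\le c\},\qquad c=f_{\lambda_0}(x^0,z^0),$$

is bounded. This set contains $(te,te,c/(nt))$ for every $t>0$, so the claim fails. Theorem 3.1 shows that the iterates are nevertheless bounded.

**Remark 3.2** Summing (7) from index $k$ onward gives an R-linear rate for every infinite run:

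$$\max\{\|z^k-x^*\|,\|x^{k+1}-x^*\|\}\le\sqrt n\sum_{j\ge k}\lambda_j\le\frac{\sqrt n\,K\lambda_0}{1-\tau}\,\tau^{k/K}.$$

## 4 Examples

In both examples, $n=1$ and $F(x)=x-1$, so the only solution of the LCP is $1$. We take $K=1$, $\lambda_0=1$, $\tau=\beta=1/4$, and any $\gamma\in(0,1)$. Then $\lambda_k=4^{-k}$ and $\sum_k\lambda_k=4/3$.

### Example 1: A run with constant step size

Start from $x^0=2$ and $z^0=7/4$. We claim that

$$x^k=1+4^{-k},\qquad z^k=1+\tfrac34\,4^{-k},\qquad \alpha_{k+1}=\tfrac14.$$

Given the formulas for $x^k$ and $z^k$, Step 1 and the first trial step size $1/4$ produce those for $x^{k+1}$ and $z^{k+1}$. The trial is accepted, since (6) multiplied by $16^k$ reads

$$\tfrac1{256}+\tfrac14\left(\tfrac9{16}+\tfrac1{16}\right)=\tfrac{41}{256}<\tfrac14.$$

This infinite run satisfies $\inf_k\alpha_k>0$ and attains the convergence factor $\tau^{1/K}$ of Remark 3.2.

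### Example 2: A run whose limit is not a solution

Start from $x^0=z^0=3$. Inequality (7) holds at every completed iteration, so all iterates stay within $4/3$ of $3$ and are at least $5/3$. By Lemma 3.1, Step 2 always succeeds. By (1), the algorithm never stops at Step 4. The run is therefore infinite, and its limit $x^*\ge5/3$ does not solve the LCP. Theorem 3.1 then forces $\alpha_k\to0$.

Thus the step size condition in the last assertion of Theorem 3.1 cannot be omitted, even for a positive definite $M$.

## 5 Conclusions

The convergence theorem for STP rests on estimate (7) and the summability of the regularization parameters. Every infinite run converges R-linearly, and its objective values decrease to zero. A condition on the step sizes is needed only to identify the limit as a solution of the LCP, and $\limsup_k\alpha_k>0$ suffices. Like the original theorem, Theorem 3.1 does not assert that this solution is a sparsest one.
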